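\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\ord}{\mathrm{ord}}
\newcommand{\Suf}{\mathrm{Suf}}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}

\title{\LARGE \bf The Complexity of Exact Model Reduction for Linear Switched Systems under Constrained Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least order of a discrete-time linear switched system that has the same outputs as a given one on a regular set $L$ of switching sequences. If $L$ is given by a deterministic automaton with $N$ states, and the system is autonomous or $L$ is suffix closed, this order can be attained within a factor $N$ in polynomial time. We show that, assuming the Unique Games Conjecture, every smaller constant factor is NP-hard, for one fixed language for each $N\ge2$. Two further results are unconditional. Deciding whether a state can be removed is NP-hard for a fixed two-state constraint on four modes. If the modes and $L$ are part of the input, it is NP-hard to distinguish systems from which no state can be removed from systems that can be reduced to order two, even when $L$ describes a single periodic switching signal.
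\end{abstract}

\section{INTRODUCTION}

This paper concerns discrete-time linear switched systems (DTLSSs) \cite{liberzon,PBS}, that is, systems
\begin{equation}\label{eq:sys}
\Sigma\left\{
\begin{aligned}
&x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\quad x(0)=x_0,\\
&y(t)=C_{\sigma(t)}x(t),
\end{aligned}\right.
\end{equation}
with state $x(t)\in\mathbb R^n$, input $u(t)$, output $y(t)$, and an externally chosen mode $\sigma(t)$ from a finite set $Q$. Suppose that only the switching sequences in a language $L$ can occur. Then fewer than $n$ states may suffice to produce the same outputs, even if \eqref{eq:sys} is minimal for arbitrary switching.

Ba\c{s}tu\u{g}, Petreczky, Wisniewski and Leth \cite{BPWL} posed the problem of finding such a smaller system for regular $L$. They gave a polynomial algorithm which discards states that are unreachable or unobservable along $L$. Their work leaves open whether the least possible order $\ord_L(\Sigma)$ can be computed, recognized or approximated efficiently.

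\textbf{Contribution of the paper}
Let $L$ be given by a deterministic automaton with $N$ states, and let $\Sigma$ be autonomous or $L$ be suffix closed. Known ideas then give a polynomial algorithm whose result has order at most $N\cdot\ord_L(\Sigma)$ (Theorem~\ref{th:upper}). We prove three lower bounds.

\emph{(1) The factor $N$ is the exact threshold, assuming the Unique Games Conjecture.} For every $N\ge2$ there is a fixed $N$-state language for which the factor $N-\epsilon$ is NP-hard for all $\epsilon>0$, already for autonomous systems (Theorem~\ref{th:threshold}).

\emph{(2) Minimality is hard to recognize.} Consider four modes, two of which have to alternate while the other two are free. For this fixed constraint it is NP-hard to decide whether any state can be removed (Theorem~\ref{th:two}).

\emph{(3) If the modes and $L$ are part of the input, the gap is $n$ against $2$.} It is NP-hard to distinguish $\ord_L(\Sigma)=n$ from $\ord_L(\Sigma)\le2$, even for one periodic switching signal (Theorem~\ref{th:gap}).

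Results (2) and (3) use no conjecture.

\textbf{Motivation}
The cost of verification and of abstraction-based synthesis can grow exponentially with the order of the model \cite{tabuada}. One would therefore like to know, after running a reduction algorithm, whether much more could have been removed. For arbitrary switching two rank tests settle this, since a DTLSS is minimal exactly when it is span-reachable and observable \cite{PBS}. Our results imply that no efficiently checkable criterion of this kind exists for general regular constraints, unless $\mathrm{NP}=\mathrm{coNP}$.

\textbf{Related work}
Petreczky \cite{P11} developed realization theory under constrained switching in continuous time. He obtained realizations that are minimal up to a factor depending on the language; see also \cite[Remark 1]{BPWL}. Philippe et al.\ \cite{PEDJ} compute minimal realizations whose state spaces and matrices may depend on the state of the automaton. Theorem~\ref{th:upper} combines these two ideas and is included as the benchmark for our lower bounds.

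Minimizing incompletely specified finite state machines is NP-hard \cite{pfleeger}, and the smallest finite automaton consistent with a sample is hard to approximate \cite{PW,CLN}. Lower bounds for finite automata do not carry over to linear systems, which can be exponentially more succinct. For automata with rational weights, finding the least size consistent with a sample is equivalent to the existential theory of the rationals \cite{KMW}. For the hardness of related rank problems, see \cite{peeters,GRT}. These works neither fix the language nor ask whether a given linear realization can be improved.

Claim~\ref{cl:blocks} adapts the power-sum encoding of 3SAT in OpenAI's hardness proof for the closest vector problem \cite{openai} (see also \cite{song}); the idea of that encoding is not ours. Theorem~\ref{th:threshold} starts from a theorem of O'Donnell, Wu and Zhou \cite{OWZ}, and uses walks in a constraint graph, a device familiar from \cite{dinur}.

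\textbf{Outline}
Sections~\ref{s:prelim} and~\ref{s:lss} contain notation and background. Section~\ref{s:problem} states the problem and the theorems. Section~\ref{s:alg} gives the factor $N$ algorithm. The lower bounds are proved in Section~\ref{s:fixed} for fixed constraints and in Section~\ref{s:periodic} for periodic switching. Section~\ref{s:example} works out a small example.

\section{Preliminaries: notation and terminology}\label{s:prelim}

We write $Q^*$ and $Q^+$ for the sets of all words and of all non-empty words over $Q$. For $L\subseteq Q^+$, the set of non-empty suffixes of words of $L$ is $\Suf(L)$, and $L$ is \emph{suffix closed} if $\Suf(L)=L$. For $w=q_1\cdots q_k$ we put $A_w=A_{q_k}\cdots A_{q_1}$; the empty word gives the identity. The standard basis vectors are $e_i$.

An \emph{automaton} consists of a finite set $S$ of states, a partial transition function $\delta:S\times Q\to S$, and a set of accepting states. Thus all automata here are deterministic. We extend $\delta$ to words, and let $L(s)$ be the set of $w\in Q^+$ for which $\delta(s,w)$ is defined and accepting.

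An infinite sequence over a field has \emph{complexity at most $\rho$} if it satisfies a monic linear recurrence of order at most $\rho$. A finite sequence has complexity at most $\rho$ if it is an initial segment of such a sequence. We use the following standard facts.
\begin{itemize}
\item A linear functional of the powers of a $\rho\times\rho$ matrix has complexity at most $\rho$, and complexity is subadditive.
\item After $\rho$ consecutive zeros, a sequence of complexity at most $\rho$ stays zero. Hence sequences of complexities at most $\rho_1,\rho_2$ coincide if their first $\rho_1+\rho_2$ terms do.
\end{itemize}

Algorithms are Turing machines, and their input systems have rational entries written in binary.

\section{LINEAR SWITCHED SYSTEMS}\label{s:lss}

The \emph{order} of \eqref{eq:sys} is $\dim\Sigma=n$. We call $\Sigma$ \emph{autonomous} if all $B_q$ vanish. It is \emph{span-reachable} if the vectors $A_vx_0$ and the columns of the $A_vB_q$ span $\mathbb R^n$, and \emph{observable} if the $C_qA_v$ have no common non-zero null vector. Here $v$ ranges over $Q^*$ and $q$ over $Q$.

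\begin{Definition}[$L$-equivalence, \cite{BPWL}]
Two DTLSSs are \emph{$L$-equivalent} if they give the same output $y(t)$ for every input whenever $\sigma(0)\cdots\sigma(t)\in L$.
\end{Definition}

Expanding the solution of \eqref{eq:sys} gives the following test.

\begin{Lemma}[{\cite[Corollary 1]{BPWL}}]\label{l:markov}
Two DTLSSs are $L$-equivalent if and only if they have the same Markov parameters
\begin{equation}\label{eq:markov}
\begin{aligned}
&C_qA_vx_0 &&\text{for } vq\in L,\\
&C_qA_vB_{q_0} &&\text{for } q_0vq\in\Suf(L),
\end{aligned}
\end{equation}
where $q_0,q\in Q$ and $v\in Q^*$.
\end{Lemma}

\section{The least order under a switching constraint}\label{s:problem}

\begin{Definition}[Least order]
The number $\ord_L(\Sigma)$ is the least order of a real DTLSS that is $L$-equivalent to $\Sigma$. We call $\Sigma$ \emph{$L$-minimal} if $\dim\Sigma=\ord_L(\Sigma)$.
\end{Definition}

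\begin{Problem}\label{p:main}
Given $\Sigma$ and a regular language $L$, decide whether $\Sigma$ is $L$-minimal. If it is not, find an $L$-equivalent system whose order is as close to $\ord_L(\Sigma)$ as possible.
\end{Problem}

Problem 1 of \cite{BPWL} assumes that $\Sigma$ is span-reachable and observable, and asks only for some decrease of the order.

\begin{Definition}[Adapted automaton]
An automaton is \emph{adapted} to $(\Sigma,L)$ if it has a designated state $s_0$ with $L(s_0)=L$ and, unless $\Sigma$ is autonomous, a designated state $s_1$ with $L(s_1)=\Suf(L)$.
\end{Definition}

If $\Sigma$ is autonomous or $L$ is suffix closed, every automaton accepting $L$ is adapted.

\begin{Theorem}\label{th:upper}
From $\Sigma$ and an adapted automaton with $N$ states, one can compute in polynomial time an $L$-equivalent DTLSS of order at most $N\cdot\ord_L(\Sigma)$.
\end{Theorem}

\begin{Definition}[Round-robin constraint]
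Let $Q_N=\{a,b,1,\dots,N\}$. The language $L_N$ consists of the non-empty words over $Q_N$ that become a possibly empty prefix of $12\cdots N\,12\cdots N\cdots$ when all letters $a,b$ are deleted.
\end{Definition}

The language $L_N$ is accepted from state $1$ of the automaton with states $1,\dots,N$, all accepting, and transitions $\delta(s,a)=\delta(s,b)=s$ and $\delta(s,s)=s+1$ modulo $N$.

\begin{Theorem}\label{th:threshold}
Assume the Unique Games Conjecture \cite{khot}, and fix $N\ge2$ and $0<\epsilon<1/3$. For autonomous single-output DTLSSs $\Sigma$ over $Q_N$, with $n=\dim\Sigma$, it is NP-hard to distinguish
\[
\ord_{L_N}(\Sigma)\le(1+\epsilon)\frac nN
\quad\text{from}\quad
\ord_{L_N}(\Sigma)\ge(1-\epsilon)n.
\]
Hence, if also $\mathrm P\ne\mathrm{NP}$, the factor $N$ in Theorem~\ref{th:upper} cannot be replaced by a smaller constant for any $N\ge2$.
\end{Theorem}

\begin{Theorem}\label{th:two}
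It is NP-hard to decide whether a span-reachable, observable, autonomous single-output DTLSS over $Q_2$ is $L_2$-equivalent to a system of smaller order.
\end{Theorem}

\begin{Theorem}\label{th:gap}
Given a 3-CNF formula $\varphi$ and an integer $n\ge3$ in unary, one can construct in polynomial time a set of modes $Q$, a word $w\in Q^+$, and a span-reachable and observable single-input single-output DTLSS $\Sigma$ of order $n$, with $x_0=0$ and entries in $\{0,1\}$, such that the following holds for the set $L$ of non-empty prefixes of $www\cdots$.
\begin{enumerate}
\item If $\varphi$ is satisfiable, $\Sigma$ is $L$-equivalent to a system of order $2$ with rational entries of polynomial length.
\item If $\varphi$ is unsatisfiable, $\Sigma$ is $L$-minimal.
\end{enumerate}
\end{Theorem}

\begin{Corollary}
Unless $\mathrm{NP}=\mathrm{coNP}$, $L_2$-minimality is not characterized by certificates of polynomial length that can be checked in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm finds a smaller $L$-equivalent rational system for every input $(\Sigma,L)$ with $\dim\Sigma\ge3$ that has an $L$-equivalent rational system of order $2$.
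\end{Corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{th:two}. For the second, run the algorithm within its time bound on the instance of Theorem~\ref{th:gap} and check its output. This decides whether $\varphi$ is satisfiable.

The check takes polynomial time. Form the difference of the two systems. For each automaton state $s$, compute by saturation, as in Section~\ref{s:alg}, the span of the states reachable along words leading to $s$. Then test whether the output matrices of the modes $q\in L(s)$ annihilate this span.
\end{proof}

\begin{Remark}
Multiplying all $A_q$ by one non-zero constant does not change $\ord_L(\Sigma)$. The hardness results therefore persist for systems with $\|A_q\|<1$ for all $q$.
\end{Remark}

\section{Model reduction within a factor $N$}\label{s:alg}

Fix an adapted automaton. For a state $s$, let $R_s$ be spanned by the vectors $A_vx_0$ with $\delta(s_0,v)=s$ and, if $\Sigma$ is not autonomous, the columns of $A_vB_q$ with $\delta(s_1,qv)=s$. Let
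\[
O_s=\bigcap_{vq\in L(s)}\ker C_qA_v .
\]
If $\delta(s,q)=s'$, then $A_qR_s\subseteq R_{s'}$ and $A_qO_s\subseteq O_{s'}$. The maps in Algorithm~\ref{alg} are therefore well defined.

\begin{algorithm}
\caption{Reduction within a factor $N$\newline
\textbf{Inputs:} $\Sigma$ and an adapted automaton.\newline
\textbf{Output:} an $L$-equivalent DTLSS $\bar\Sigma$.}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $Y_s=R_s/(R_s\cap O_s)$ and take $\bigoplus_sY_s$ as the state space.
\STATE On $Y_s$, let $\bar A_q$ be the map into $Y_{\delta(s,q)}$ induced by $A_q$, or $0$ if $\delta(s,q)$ is undefined.
\STATE On $Y_s$, let $\bar C_q$ be induced by $C_q$ if $q\in L(s)$, and $0$ otherwise.
\STATE Let $\bar x_0$ be the class of $x_0$ in $Y_{s_0}$.
\STATE Let $\bar B_q$ be the class of $B_q$ in $Y_{\delta(s_1,q)}$, or $0$ if $\Sigma$ is autonomous or $\delta(s_1,q)$ is undefined.
\end{algorithmic}
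\end{algorithm}

\begin{proof}\emph{(Theorem~\ref{th:upper})}
Following the run of a word in the automaton shows that $\bar\Sigma$ has the parameters \eqref{eq:markov}. So it is $L$-equivalent to $\Sigma$.

Apply the maps $C_qA_v$, $vq\in L(s)$, to the spanning vectors of $R_s$. The resulting matrix has rank $\dim Y_s$, and all its entries occur in \eqref{eq:markov}. It therefore factors through the state space of every $L$-equivalent system. Hence $\dim Y_s\le\ord_L(\Sigma)$ for each $s$.

Bases of the $R_s$ are found by saturation: start from $x_0$ and the columns of the $B_q$, apply the transitions, and keep a vector whenever it enlarges its space. At most $nN$ vectors are kept, each obtained by at most $nN$ matrix multiplications, so all numbers have polynomial length. The annihilators of the $O_s$ are found dually.
\end{proof}

\section{Lower bounds for a fixed constraint}\label{s:fixed}

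Under $L_N$, a system can be required to produce $N$ different responses with the same two matrices $A_a,A_b$. We first relate the number of states that these responses can share to a graph parameter, and then show that this parameter is hard to estimate.

A \emph{module} is a finite-dimensional real space with two linear maps $A_a,A_b$. Submodules are common invariant subspaces, and isomorphisms intertwine both maps. A \emph{subquotient} of $X$ is a module isomorphic to $R/O$ for some submodules $O\subseteq R\subseteq X$. The next lemma is a counting form of the Schreier refinement argument.

\begin{Lemma}\label{l:schreier}
Let $U_1,\dots,U_N$ be subquotients of $X$. Suppose that for $s\ne t$ every common subquotient of $U_s$ and $U_t$ has dimension at most $\kappa$. Then
\[
\dim X\ge\sum_{s=1}^N\dim U_s-(2^N-N-1)\kappa .
\]
\end{Lemma}

\begin{proof}
We use induction on $N$, the case $N=1$ being clear. Write $U_N=R/O$ and put $(X_0,X_1,X_2,X_3)=(0,O,R,X)$. For $s<N$ write $U_s=R'/O'$. The images of the $R'\cap X_i$ filter $U_s$. The $i$th factor $U_{s,i}$ of this filtration is a quotient of $(R'\cap X_i)/(R'\cap X_{i-1})$, so it is a subquotient of both $U_s$ and $X_i/X_{i-1}$. In particular, $\dim U_{s,2}\le\kappa$.

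Apply the induction hypothesis to $O$ with the $U_{s,1}$, and to $X/R$ with the $U_{s,3}$. Adding the two inequalities and $\dim R/O=\dim U_N$ proves the assertion, because $2(2^{N-1}-N)+(N-1)=2^N-N-1$.
\end{proof}

\begin{Definition}[Gain graphs]
A \emph{gain graph} $G$ is a directed graph without loops or parallel arcs, with an integer $\gamma(u,v)$ on each arc $u\to v$. A set $C$ of vertices is
\begin{enumerate}
\item \emph{balanced} if there is a potential $\pi:C\to\mathbb Z$ with $\gamma(u,v)=\pi(v)-\pi(u)$ on all arcs inside $C$;
\item \emph{convex} if it contains every directed walk that starts and ends in $C$;
\item \emph{initial} if no arc enters $C$ from outside.
\end{enumerate}
Initial sets are convex. The largest size of a convex balanced set is denoted by $\beta(G)$.
\end{Definition}

Let $G$ have vertices $1,\dots,h$. For $s=1,\dots,N$, let $V_s$ be the module $\mathbb R^h$ with
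\[
A_ae_u=u\,e_u,\qquad A_be_u=\sum_{u\to v}2^{s\gamma(u,v)}e_v .
\]
Let $\mathbf 1$ be the all-ones vector. For $w\in\{a,b\}^*$ put $f_s(w)=\mathbf 1^{\mathrm T}A_w\mathbf 1$, computed in $V_s$. Since $A_a$ has distinct eigenvalues, this realization of $f_s$ is reachable and observable.

Let $C$ be an initial balanced set with potential $\pi$. Define $X_C\subseteq\bigoplus_sV_s$ as the space of all $(x_1,\dots,x_N)$ such that, for each $u\in C$, the number $2^{-s\pi(u)}x_s(u)$ does not depend on $s$. It is a submodule, because for $v\in C$
\[
2^{-s\pi(v)}(A_bx_s)(v)=\sum_{u\to v}2^{-s\pi(u)}x_s(u),
\]
and all $u$ in the sum belong to $C$.

Let $c_s(x)=\mathbf 1^{\mathrm T}x_s$. Let $g_s\in X_C$ have $s$th component $\mathbf 1$, with its other components vanishing outside $C$. Then $c_sA_wg_s=f_s(w)$. We define the autonomous DTLSS $\Sigma_C$ on $X_C$ by these $A_a,A_b$ together with
\begin{equation}\label{eq:rr}
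A_s=g_{s+1}c_s,\quad C_s=c_s,\quad C_a=C_b=0,\quad x_0=g_1,
\end{equation}
where indices are taken modulo $N$.

\begin{Lemma}\label{l:graph}
The system $\Sigma_C$ is span-reachable and observable, has order $Nh-(N-1)|C|$, and is $L_N$-equivalent to $\Sigma_\emptyset$. Moreover,
\[
\ord_{L_N}(\Sigma_\emptyset)\ge Nh-(2^N-N-1)\beta(G).
\]
\end{Lemma}

\begin{proof}
The eigenspace of $A_a$ in $X_C$ for the eigenvalue $u$ has dimension $1$ if $u\in C$, and $N$ otherwise. This gives the order. Each eigenspace is spanned by the components of the $g_s$ in it, and its points are separated by the $c_s$. Also $A_sg_s=hg_{s+1}$. Thus $\Sigma_C$ is span-reachable and observable.

The output on a word ending in $a$ or $b$ is zero. Any other word of $L_N$ has the form $w_11w_22\cdots w_kk$, with $w_i\in\{a,b\}^*$ and numbered modes read modulo $N$. Its output is $\prod_if_i(w_i)$, which does not depend on $C$.

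Now let $\Sigma'$ be $L_N$-equivalent to $\Sigma_\emptyset$, and let $X$ be its state space with the maps $A'_a,A'_b$. The words $12\cdots(s-1)ws$ give
\[
C'_sA'_w\,\bigl(h^{1-s}A'_{s-1}\cdots A'_1x'_0\bigr)=f_s(w).
\]
So $X$ carries a realization of $f_s$. Restrict it to its reachable part and factor out the unobservable part. Reachable and observable realizations of a series are isomorphic \cite[Chapter 2]{BR}, so the result is $V_s$. Hence every $V_s$ is a subquotient of $X$.

By Lemma~\ref{l:schreier}, it remains to show that a common subquotient of $V_s$ and $V_t$, $s\ne t$, has dimension at most $\beta(G)$. The submodules of $V_s$ are the coordinate subspaces whose vertex sets are closed under outgoing arcs. A subquotient is therefore given by the principal submatrices of $A_a,A_b$ on a difference $D$ of two such sets, and $D$ is convex.

An isomorphism with a subquotient of $V_t$ intertwines $A_a$. So the second subquotient has the same vertex set $D$, and the isomorphism is diagonal, with entries $d_u\ne0$. Intertwining $A_b$ gives $d_v/d_u=2^{(t-s)\gamma(u,v)}$ on the arcs inside $D$. Hence $\lfloor\log_2|d_u|/(t-s)\rfloor$ is a potential, and $D$ is balanced.
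\end{proof}

\begin{proof}\emph{(Theorem~\ref{th:two})}
Let $H$ be an undirected graph whose smallest vertex cover has size $\tau$. Form $G$ on the vertices of $H$ and two new vertices $e',e''$ for each edge $e=\{u,v\}$. The arcs $e'\to u$, $e'\to v$, $e''\to u$ have gain $0$, and $e''\to v$ has gain $1$.

A balanced set omits one of $u,v,e',e''$ for each edge. Replacing omitted new vertices by endpoints gives a vertex cover, so $\beta(G)\le h-\tau$. Conversely, the complement $C$ in $G$ of a vertex cover $Z$ of $H$ is initial. It induces a forest, so it is balanced. Lemma~\ref{l:graph} with $N=2$ now gives
\[
\dim\Sigma_C=h+|Z|,\qquad \ord_{L_2}(\Sigma_C)=h+\tau .
\]
Thus a state can be removed from $\Sigma_C$ exactly when $Z$ is not a smallest cover.

This is NP-hard to decide. Given a graph $H_0$ and $k\ge2$, add $k-1$ pairwise non-adjacent vertices, each joined to all of $H_0$. The vertex set of $H_0$ is a cover of the new graph. It fails to be a smallest one exactly when $H_0$ has an independent set of size $k$, which is an NP-complete question \cite{karp}.
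\end{proof}

For Theorem~\ref{th:threshold} we need gain graphs in which $\beta(G)/h$ is close to either $1$ or $0$. The Unique Games Conjecture enters only through the following result.

\begin{Lemma}[\cite{OWZ}]\label{l:owz}
Assume the Unique Games Conjecture. For every sufficiently small $\eta>0$ there is a constant $\Gamma$ with the following property. Given a list of equations $z_v-z_u=\gamma$ with integers $|\gamma|\le\Gamma$, it is NP-hard to distinguish these cases:
\begin{itemize}
\item[(Y)] some integer assignment satisfies at least a fraction $1-\eta$ of the equations;
\item[(N)] no integer assignment satisfies more than a fraction $\eta$.
\end{itemize}
\end{Lemma}

As usual, weights have been replaced by repeated equations. We may also assume $u\ne v$ in every equation, after changing $\eta$. Indeed, an equation with $u=v$ is always true or always false. If either kind makes up more than a fraction $\eta$, the case is known, and otherwise these equations can be discarded.

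\begin{Claim}\label{cl:walks}
Fix an integer $K\ge2$ and put $J=2K^2$, $T=J^{K-1}$ and $\eta=1/(8K^2T)$. From a list as above one can construct in polynomial time a gain graph $G$, with $h$ vertices and gains bounded by $\Gamma T$, such that:
\begin{enumerate}
\item in case (Y), some initial balanced set omits at most $2h/K$ vertices;
\item in case (N), $\beta(G)\le3h/K$.
\end{enumerate}
\end{Claim}

The vertices will be walks of $K$ different lengths. Convexity forces a large set to contain many walks together with their subwalks, and a potential on such pairs yields a good assignment.

\begin{proof}
\emph{Construction.} Regard each equation as two oriented edges $(u,v,\gamma)$ and $(v,u,-\gamma)$. Consider the stationary simple random walk along these edges, at positions $0,\dots,T-1$. Each of its edges is uniformly distributed.

For $j=1,\dots,K$, partition the positions into consecutive intervals of $J^{j-1}$ positions. A vertex of layer $j$ is one of these intervals together with a walk on it. A vertex $p'$ of layer $j+1$ has $J$ restrictions $p$ in layer $j$. For each of them draw an arc $p\to p'$. Its gain is minus the sum of the $\gamma$'s along $p'$ from the first position of $p'$ to the first position of $p$. The number $M$ of vertices is polynomial, since $T$ is constant.

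Choose the random walk and an independent uniform position. Let $p_j$ be the restriction of the walk to the interval of layer $j$ that contains this position. Then $p_1\to\dots\to p_K$ is a directed path. Give a vertex $p$ of layer $j$ the weight $\omega(p)=\Pr[p_j=p]/K$. The weights sum to $1$.

\emph{Case (Y).} Let $z$ be a good assignment, and let $C$ consist of the walks all of whose equations hold. This set is initial. It is balanced, with $\pi(p)$ the value of $z$ at the start of $p$. Its complement has weight at most $T\eta\le1/K$.

\emph{Case (N).} First note that for any two integer assignments $z,z'$, and a uniform oriented edge $(u,v,\gamma)$,
\begin{equation}\label{eq:bip}
\Pr[z'_v-z_u=\gamma]\le4\eta .
\end{equation}
To see this, give each variable its value under $z$ or $z'$ by an independent fair coin. An edge counted in \eqref{eq:bip} is then satisfied with probability at least $1/4$.

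Let $C$ be convex and balanced, with potential $\pi$. Label the positions of each $p\in C$ by starting with $\pi(p)$ and adding the $\gamma$'s along the walk. If $p\to p'$ is an arc inside $C$, the labels of $p$ agree with those of $p'$.

Fix an interval of layer $j+1$. Let $p'$ be the restriction of the random walk to it, and let $p^1,\dots,p^J$ be its restrictions in layer $j$, in order. Let $E_i$ be the event that $p'$ and $p^i$ both lie in $C$. We show that $\Pr[E_i\cap E_k]\le4\eta$ for $i<k$.

Cut the walk at the edge $(u,v,\gamma)$ that leaves $p^i$. Let $\ell$ be the last label of $p^i$. Let $\ell'$ be the first label of $p^k$ minus the sum of the $\gamma$'s from $v$ to the start of $p^k$. Set either number to $0$ if the corresponding walk is not in $C$. On $E_i\cap E_k$ we have $\ell'-\ell=\gamma$. By the Markov property, given the cut edge, $\ell$ and $\ell'$ are independent, the law of $\ell$ depends only on $u$, and the law of $\ell'$ depends only on $v$. Draw $z_u$ and $z'_v$ independently from these laws for all variables, and apply \eqref{eq:bip}. This proves the bound.

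By the Cauchy--Schwarz inequality,
\[
\Bigl(\frac1J\sum_i\Pr[E_i]\Bigr)^2
\le\frac1{J^2}\sum_{i,k}\Pr[E_i\cap E_k]
\le\frac1J+4\eta\le\frac1{K^2}.
\]
Averaging over the intervals gives $\Pr[p_j,p_{j+1}\in C]\le1/K$. By convexity, the indices $j$ with $p_j\in C$ are consecutive. Therefore
\[
K\omega(C)\le1+\sum_{j<K}\Pr[p_j,p_{j+1}\in C]\le2 .
\]

\emph{Removing the weights.} Enlarge each vertex $p$ to a directed cycle of $\lceil MK\omega(p)\rceil$ vertices with zero gains, doing nothing if this number is $1$. The original arcs stay at the original vertices. The resulting graph $G$ has $MK\le h\le MK+M$ vertices, and a set of weight $\omega$ grows to at most $MK\omega+M\le h(\omega+1/K)$ vertices.

An initial balanced set stays initial and balanced when its cycles are added. A convex balanced set of $G$ is a union of whole cycles, and its original vertices form a convex balanced set of the weighted graph. Both assertions follow.
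\end{proof}

\begin{proof}\emph{(Theorem~\ref{th:threshold})}
Choose $K\ge3\cdot2^N/\epsilon$, apply Claim~\ref{cl:walks}, and output $\Sigma=\Sigma_\emptyset$. Its order is $n=Nh$, and its entries have polynomial length. By Lemma~\ref{l:graph}, in case (Y)
\[
\ord_{L_N}(\Sigma)\le h+(N-1)\,2h/K\le(1+\epsilon)h,
\]
and in case (N)
\[
\ord_{L_N}(\Sigma)\ge Nh-2^N\,3h/K\ge(1-\epsilon)Nh .
\]
Lemma~\ref{l:owz} gives the hardness. The ratio of the two bounds tends to $N$ as $\epsilon\to0$.
\end{proof}

\section{Lower bound for periodic switching}\label{s:periodic}

To prove Theorem~\ref{th:gap}, we first express satisfiability by linear equations on sequences of low complexity. We then design a switching signal that forces every small realization to supply such sequences.

A \emph{block system} is a finite system of linear equations whose variables are partitioned into finite sequences, called \emph{blocks}. A solution is \emph{geometric} if each block has the form $\alpha,\alpha\theta,\alpha\theta^2,\dots$ with non-zero integers $\alpha,\theta$ depending on the block.

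\begin{Claim}\label{cl:blocks}
From a 3-CNF formula $\varphi$ and $\rho\ge1$ in unary, one can construct in polynomial time a block system with a distinguished variable $z$, such that every equation sets a sum of at most six distinct variables to zero, and:
\begin{enumerate}
\item if $\varphi$ is satisfiable, there is a geometric solution of polynomial length with $z=1$;
\item if $\varphi$ is unsatisfiable, then $z=0$ in every complex solution whose blocks all have complexity at most $\rho$.
\end{enumerate}
\end{Claim}

\begin{proof}
\emph{Construction.} Let $\varphi$ have Boolean variables $1,\dots,m$, and represent false by $0$ and true by $m!$. An occurrence $o$ of a literal in a clause asks that variable $i_o$ have the value $b_o\in\{0,m!\}$. Put
\[
d=2\rho,\qquad K=md^2+7d,\qquad P=(d+1)mK+1 .
\]
For each $o$ and $0\le k\le K$, introduce an unknown polynomial $\nu_{o,k}(t)$ of degree at most $mk$. Its coefficients, and $z$, are blocks of length one. For each $o$ and $\tau\in\{m+1,\dots,m+P\}$, introduce a block and equate it with $(\nu_{o,k}(\tau))_{k=0}^K$. For a clause $c$, put
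\begin{equation}\label{eq:mu}
\mu_{c,k}=\sum_{o\in c}\sum_{j=0}^k\binom kj b_o^{k-j}(t-i_o)^j\nu_{o,j}.
\end{equation}
We require that $\mu_{c,k}$ be the same polynomial for all clauses, for each $k\le K$, and that $\mu_{c,0}=z$. These are homogeneous linear equations with integer coefficients of polynomial length. We analyze this system with complexity bound $d$, and bring it into the stated form at the end.

\emph{Satisfiable formulas.} By Lagrange interpolation, some $g\in\mathbb Z[t]$ of degree less than $m$ takes the values of a satisfying assignment at $1,\dots,m$. Choose a true occurrence $o$ in each clause, and put $\theta_o=(g-b_o)/(t-i_o)\in\mathbb Z[t]$. After adding to $g$ a large integer multiple of $\prod_i(t-i)$, of polynomial length, we have $\theta_o(\tau)\ne0$ at all evaluation points.

Set $\nu_{o,k}=\theta_o^k$ for the chosen occurrences and $\nu_{o,k}=0$ for the others. Then $\mu_{c,k}=g^k$ and $z=1$. Every block has the form $(\alpha\theta^k)_k$ with integers $\alpha$ and $\theta\ne0$, where $\alpha$ may still be zero.

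\emph{Recovering an assignment.} Take a complex solution with $z\ne0$ whose blocks have complexity at most $d$. Fix $o$ and omit it from the notation. The matrix $(\nu_{j+k})$, $0\le j\le d$, $0\le k\le K-d$, has rank at most $d$ at each of the $P$ evaluation points. Its minors of size $d+1$ have degree less than $P$, so they vanish identically. A dependence among its rows gives an infinite sequence $\tilde\nu$ over $\mathbb C(t)$, of least complexity $\ell\le d$, with $\tilde\nu_k=\nu_k$ for $k\le K-d$.

We show, by a finite form of Fatou's lemma on rational series, that $\tilde\nu$ is generated by a polynomial matrix. Suppose $\ell\ge1$. Let $F$ be the companion matrix of its minimal recurrence, so that
\[
y_k=(\tilde\nu_k,\dots,\tilde\nu_{k+\ell-1})^{\mathrm T}=F^ky_0 .
\]
The vectors $y_k$ are polynomial for $k\le K-2d$. By minimality $\Delta=\det(y_0,\dots,y_{\ell-1})$ is non-zero, and $\deg\Delta\le m\ell(\ell-1)\le md^2$.

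Let $\Lambda_k$ be the $\mathbb C[t]$-span of $y_0,\dots,y_k$. The quotient $\mathbb C[t]^\ell/\Lambda_{\ell-1}$ has complex dimension $\deg\Delta$. Since $\ell+md^2\le K-2d$, it follows that $\Lambda_{k+1}=\Lambda_k$ for some $k\ge\ell-1$. Thus $F$ preserves $\Lambda_k$, which is free of rank $\ell$. So $F$ is similar over $\mathbb C(t)$ to a matrix $F_o$ with entries in $\mathbb C[t]$.

Use $\tilde\nu$ in \eqref{eq:mu}, for all $k\ge0$. The term belonging to $o$ is a linear functional of $(b_oI+(t-i_o)F_o)^k$. It satisfies the recurrence with characteristic polynomial
\[
\chi_o(t,Z)=\det\bigl((Z-b_o)I-(t-i_o)F_o\bigr).
\]
This polynomial lies in $\mathbb C[t][Z]$, is monic in $Z$, and satisfies $\chi_o(i_o,Z)=(Z-b_o)^\ell$. If $\ell=0$ we put $\chi_o=1$.

The infinite sequences obtained for the different clauses have complexity at most $3d$ and agree for $k\le K-d$. As $K-d\ge6d$, they are one sequence, and it is non-zero because $z\ne0$. Let $\psi$ be a monic irreducible factor of its minimal polynomial over $\mathbb C(t)$. In each clause, $\psi$ divides $\chi_o$ for some occurrence $o$. By Gauss's lemma, $\psi$ and its cofactor lie in $\mathbb C[t][Z]$, so
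\[
\psi(i_o,Z)=(Z-b_o)^{\deg_Z\psi}.
\]
Thus $\psi$ and $i_o$ determine $b_o$. The selected literals, one in each clause, never contradict each other, and $\varphi$ is satisfiable.

\emph{The stated form.} Introduce blocks of length one for negatives, copies, doubles and partial sums. Using the binary expansions of the coefficients, we can then make every equation a vanishing sum of at most three distinct variables. Finally, replace each block other than $z$ by the termwise sum of two new blocks. Every integer $\alpha$ is a sum of two non-zero integers, which gives assertion 1. A sum of two blocks of complexity at most $\rho$ has complexity at most $d$, which gives assertion 2.
\end{proof}

\begin{proof}\emph{(Theorem~\ref{th:gap})}
\emph{The equations.} Take $n^2$ disjoint copies of the system of Claim~\ref{cl:blocks} with $\rho=n^2$, and call their distinguished variables $z^{(1)},\dots,z^{(n^2)}$. Add a first block $\zeta_0,\dots,\zeta_{n-2+n^2}$ and the equations
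\begin{equation}\label{eq:link}
\zeta_{n-2}=1,\qquad \zeta_{n-2+i}+z^{(i)}=0\quad(1\le i\le n^2).
\end{equation}
Every equation now reads $\sum_{\xi\in E}\xi=b_E$ with $|E|\le6$. The right side is $1$ for the equation $\zeta_{n-2}=1$, which is the only one containing $\zeta_{n-2}$, and $0$ for all others.

\emph{The switching signal.} The modes are $0$, $\mathsf s$, and two modes $\mathsf l_i,\mathsf m_i$ for the $i$th block. Let $k=(k_\xi)$ assign a non-negative integer to each variable. If the $i$th block is $\xi_0,\dots,\xi_l$, encode it by
\[
\mathsf l_i\;\mathsf s^{\,n+k_{\xi_0}}\;\mathsf m_i\,\mathsf s^{\,n+k_{\xi_1}}\cdots\mathsf m_i\,\mathsf s^{\,n+k_{\xi_l}}\;(\mathsf m_i\,\mathsf s^{\,n})^n .
\]
We call the run $\mathsf s^{\,n+k_\xi}$ the \emph{slot} of $\xi$. Let $v(k)$ be the concatenation of these words in the order of the blocks. Let $v_1,\dots,v_M$ list the words $v(\kappa\mathbf 1_E)$ for all equations $E$ and all $0\le\kappa\le n^6+1$, where $\mathbf 1_E$ is the indicator of $E$. The period is $w=0v_10v_2\cdots0v_M$. It has polynomial length.

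\emph{The system.} Put
\begin{equation}\label{eq:shape}
x_0=0,\quad A_0=0,\quad B_q=0\text{ and }C_q=0\text{ for }q\ne0,
\end{equation}
and $B_0=e_1$, $C_0=e_n^{\mathrm T}$, $A_{\mathsf s}=I+e_ne_{n-1}^{\mathrm T}$. The matrix $A_{\mathsf m_1}$ fixes $e_n$ and acts by $e_1\mapsto e_2\mapsto\dots\mapsto e_{n-1}\mapsto0$. All remaining $A_q$ equal $I$. So $\Sigma$ is a shift register followed by an accumulator.

The shift reaches $e_1,\dots,e_{n-1}$, and $(A_{\mathsf s}-I)e_{n-1}=e_n$. Also $C_0(A_{\mathsf s}-I)A_{\mathsf m_1}^j=e_{n-1-j}^{\mathrm T}$ for $j\le n-2$. Hence $\Sigma$ is span-reachable and observable. Along $v(k)$, only the slot of $\zeta_{n-2}$ changes the accumulator, so
\begin{equation}\label{eq:data}
C_0A_{v(\kappa\mathbf 1_E)}B_0=n+b_E\kappa .
\end{equation}

Every word $0v_j0$ lies in $\Suf(L)$. By Lemma~\ref{l:markov}, every $L$-equivalent system satisfies \eqref{eq:data} for $0\le\kappa\le n^6+1$. Conversely, a system satisfying these equalities and \eqref{eq:shape} is $L$-equivalent to $\Sigma$, because all its other parameters in \eqref{eq:markov} vanish.

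\emph{Satisfiable formulas.} Put all $\zeta_j=1$, and use the negative of the geometric solution in each copy. This solves all the equations. Write the $i$th block as $(\alpha_i\theta_i^j)_j$. Define a system of order $2$ by \eqref{eq:shape}, $\bar B_0=(1,y_*)^{\mathrm T}$, $\bar C_0=(0,1)$, and
\[
\bar A_{\mathsf s}=\begin{bmatrix}1&0\\1&1\end{bmatrix},\quad
\bar A_{\mathsf m_i}=\begin{bmatrix}\theta_i&0\\0&1\end{bmatrix},\quad
\bar A_{\mathsf l_i}=\begin{bmatrix}\lambda_i&0\\0&1\end{bmatrix}.
\]
The first coordinate at the end of each block does not depend on $k$. As all $\alpha_i,\theta_i$ are non-zero, we can choose the rational numbers $\lambda_i$ successively so that this coordinate is $\alpha_i$ just after $\mathsf l_i$. It then equals the value of $\xi$ throughout the slot of $\xi$.

Choose $y_*$ so that $\bar C_0\bar A_{v(0)}\bar B_0=n$. Then $\bar C_0\bar A_{v(k)}\bar B_0=n+\sum_\xi k_\xi\xi$, which gives \eqref{eq:data}. All entries have polynomial length.

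\emph{A small realization yields a solution.} Suppose that $\Sigma'$ is $L$-equivalent to $\Sigma$ and has order $r\le n-1$. An exponential polynomial on the non-negative integers has a unique expression $F(\kappa)=\sum_{\lambda\ne0}\lambda^\kappa P_\lambda(\kappa)$ with complex polynomials $P_\lambda$. Define $\partial F=\sum_\lambda P_\lambda'(0)$, entrywise for matrices. Multiplying out shows that
\begin{equation}\label{eq:leibniz}
\partial(F_1F_2)=(\partial F_1)F_2(0)+F_1(0)\,\partial F_2 .
\end{equation}
Since $n\ge r$, the matrix $S(\kappa)=(A'_{\mathsf s})^{n+\kappa}$ is an exponential polynomial. We give each variable $\xi$ a value as follows: in the product $C'_0A'_{v(0)}B'_0$, replace the factor $S(0)$ in the slot of $\xi$ by $\partial S$.

For an equation $E$, the sequence $C'_0A'_{v(\kappa\mathbf 1_E)}B'_0$ is a linear functional of $S(\kappa)^{\otimes|E|}$, so its complexity is at most $n^6$. Its first $n^6+2$ terms agree with $n+b_E\kappa$, which has complexity at most $2$. The two sequences are therefore equal. Applying $\partial$ and \eqref{eq:leibniz} gives $\sum_{\xi\in E}\xi=b_E$. So our values solve all the equations.

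Consider the $i$th block $\xi_0,\dots,\xi_l$, and put $U=S(0)A'_{\mathsf m_i}$ and $V=A'_{\mathsf m_i}S(0)$. There are a row $c$ and a column $g$, independent of $j$, with $\xi_j=c\,U^{l+n-j}(\partial S)V^jg$. Decompose the state space into the invariant subspaces on which $U$ is nilpotent and invertible. Let $\tilde U$ be zero on the first and $U^{-1}$ on the second. For $j\le l$ we have $l+n-j\ge r$, and hence
\begin{equation}\label{eq:block}
\xi_j=c\,\tilde U^jU^{l+n}(\partial S)V^jg .
\end{equation}
This is a linear functional of $(\tilde U\otimes V)^j$. So every block has complexity at most $n^2$.

\emph{Unsatisfiable formulas.} Let $\varphi$ be unsatisfiable, and suppose that such a $\Sigma'$ exists. By Claim~\ref{cl:blocks} and \eqref{eq:link}, $\zeta_{n-2}=1$ is followed by $n^2$ zeros. Extend the first block to all $j\ge0$ by \eqref{eq:block}. Then $\zeta_j=0$ for all $j\ge n-1$.

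Write $g=g_0+g_1$ according to the nilpotent and invertible parts of $V$, and correspondingly $\zeta_j=\zeta_j^0+\zeta_j^1$. Both $\zeta_j$ and $\zeta^0_j$ vanish for large $j$, so $\zeta^1_j$ does too. But $\zeta^1_j$ involves only the invertible parts of $\tilde U$ and $V$. It therefore satisfies a recurrence that can be run backwards, and it vanishes identically.

Thus $\zeta^0_{n-2}=1$, so $V^{n-2}g_0\ne0$. The nilpotent part of $V$ then has dimension at least $n-1\ge r$, which means that $V$ is nilpotent. Since $U^{j+1}=S(0)V^jA'_{\mathsf m_1}$, the matrix $U$ is nilpotent too, and $U^{l+n}=0$. Now \eqref{eq:block} gives $\zeta_{n-2}=0$, a contradiction. Hence $\Sigma$ is $L$-minimal.
\end{proof}

\section{NUMERICAL EXAMPLE}\label{s:example}

Let $H$ be a single edge in the proof of Theorem~\ref{th:two}, so that $N=2$ and $h=4$. The module $V_s$ has $A_a=\mathrm{diag}(1,2,3,4)$ and
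\[
A_be_1=e_3+e_4,\quad A_be_2=e_3+2^se_4,\quad A_be_3=A_be_4=0 .
\]
The system $\Sigma_\emptyset$ has order $8$. Its states reached along the words $a^k$ and $1a^k$ span the whole space, and the admissible suffixes $a^k1$ and $a^k2$ observe all of it. The algorithm of \cite{BPWL} therefore removes no state.

The first three vertices form an initial balanced set. The corresponding $L_2$-equivalent system has order $5$. It is given by \eqref{eq:rr} with $A_a=\mathrm{diag}(1,2,3,4,4)$ and
\[
A_b=\begin{bmatrix}0&0&0&0&0\\0&0&0&0&0\\1&1&0&0&0\\1&2&0&0&0\\1&4&0&0&0\end{bmatrix},\qquad
\begin{aligned}
c_1=g_1^{\mathrm T}&=(1,1,1,1,0),\\
c_2=g_2^{\mathrm T}&=(1,1,1,0,1).
\end{aligned}
\]
For instance, both systems give the output $5$ on the word $b1$ and $35$ on $b1b2$. Since $\beta(G)=3$, Lemma~\ref{l:graph} shows that order $5$ is optimal. The saving comes from using three coordinates in both states of the automaton.

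\section{CONCLUSIONS}

For adapted automata with $N\ge2$ states, the best constant factor that exact model reduction can guarantee in polynomial time is $N$, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Without the conjecture, deciding whether a state can be removed is NP-hard for a fixed two-state constraint. When the modes and the constraint are part of the input, it is NP-hard even to tell an $L$-minimal system from one that reduces to order two. We leave open whether the conjecture can be avoided in Theorem~\ref{th:threshold}, and for which fixed languages Problem~\ref{p:main} can be solved exactly in polynomial time.

\end{document}
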